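# THE ACCUMULATION OF SCALING FACTORS IN A RANK-ONE UPDATING METHOD FOR LINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one method of Mohsen and Stoer approximates the pseudoinverse of an $m\times n$-matrix $A$ of rank $n$ by matrices $H_k$, and it rescales $H_k$ whenever the unscaled update would destroy positive definiteness. We study the condition number $\kappa$ of the final matrix $AH_n$ in exact arithmetic. With the suggested scaling factor, one rescaling can force the next, and $\kappa$ can grow exponentially in $n$ although $A$ is well conditioned. The exact growth rate is found for a family of bidiagonal Toeplitz matrices. We then consider Gaussian matrices with $H_0=A^T$, prescribed $A^Tb$, and with 1 inside the limiting spectrum of $A^TA$. With high probability, $\kappa$ is polynomially bounded if $m/n\to d>2$, grows exponentially at an explicit rate if $1<d<2$, and equals $n^{(1/6+o(1))n}$ if $m=n$. With the other optimally conditioned scaling factor, the final condition number is at most five times the initial one.

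**Key words.** linear least squares problems, scaled rank-one updates, optimal conditioning, preconditioning, random matrices

**AMS subject classifications.** 65F10, 65F20, 65F35, 60B20

## 1. Introduction.

We consider the least squares solution of $Ax=b$ for a matrix $A\in R^{m\times n}$ of rank $n$. Mohsen and Stoer [9] gave a rank-one method which finds this solution in at most $n$ steps. Along the way it builds matrices $H_k$ that are meant to precondition later problems with the same $A$. To keep $AH_k$ positive definite on the range of $A$, the matrix $H_k$ is multiplied by a factor $\gamma_k$ before it is updated. The value $\gamma_k=1$ is used whenever it is admissible. If all $n$ factors equal 1, then $H_n$ is the pseudoinverse. For the remaining case, it is presumed in [9, Remark 4.4] that $AH_n$ is still fairly well conditioned. This paper asks whether the rescalings ever stop once they have begun, and what their combined effect on $AH_n$ is.

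Scaled rank-one updates go back to Kleinmichel [8] and Spedicato [14]. Choosing parameters to minimize a bound on the condition number is an idea of Oren and Spedicato [11]. For rank-one updates it was pursued by Ip and Todd [7], Osborne and Sun [12], and Wolkowicz [15]. It leads to two factors $\gamma_+$ and $\gamma_-$ which give exactly the same bound, and the algorithm in [9] suggests $\gamma_+$. That bound concerns a single step and always exceeds the previous condition number. This is in contrast to the self-scaling rank-two updates of Oren and Luenberger [10], for which the condition number does not increase on quadratic problems. Forsgren and Odland [4] described all symmetric rank-one updates that reproduce the directions of the conjugate gradient method (cg) [6], and determined which of them are positive definite. We know of no earlier result on the growth of the condition number over a whole run with the factors $\gamma_\pm$.

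The mechanism we find is simple. Roughly speaking, a rescaling by $\gamma_+$ forces another one unless the squared residual norm is halved in the same step. For bidiagonal Toeplitz matrices this produces exponential growth as soon as the limiting condition number of $A$ exceeds $3+2\sqrt2$, under a condition on the scale of $A$ (Theorem 3.3). For the Gaussian model in which Deift and Trogdon [1] analyzed cg, it produces a transition at $m=2n$, provided 1 lies inside the limiting spectrum. We determine the growth rate for $1<\lim m/n<2$ and for square matrices (Theorem 4.1). Thus the presumption of [9] fails for typical problems of this model.

The two factors $\gamma_\pm$ turn out to behave quite differently over many steps. With $\gamma_-$, the final condition number exceeds the initial one by at most an absolute constant factor (Theorem 5.1). If $\gamma_+$ is used in every step, it stays bounded in $n$ for all problems with initial condition number at most $K$ if and only if $K<17+12\sqrt2$ (Theorem 5.2). Exact arithmetic is assumed throughout.

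## 2. Scaled rank-one updating.

Let $(x,y):=x^Ty$, and let $H_0=WA^T$ with $W$ symmetric positive definite (s.p.d.). All matrices $H_k$ below vanish on the orthogonal complement of the range $\mathcal R(A)$. We therefore replace $b$ by its projection onto $\mathcal R(A)$ and regard $AH_k$ as an operator on $\mathcal R(A)$, with spectral condition number $\kappa(AH_k)$. The extreme eigenvalues of $AH_0$ are denoted by $\lambda_{\min}$ and $\lambda_{\max}$.

As long as $r_k:=b-Ax_k\ne0$, step $k$ of the method of [9] computes

$$\alpha_k:=\frac{(AH_kr_k,r_k)}{\|AH_kr_k\|^2},\qquad y_k:=\alpha_kH_kr_k,\qquad z_k:=Ay_k,\qquad x_{k+1}:=x_k+y_k,$$

$$H_{k+1}:=\gamma_kH_k+\frac{u_k(Au_k)^T}{(Au_k,z_k)},\qquad u_k:=y_k-\gamma_kH_kz_k. \tag{2.1}$$

Define $s_k\in[0,1)$ by $s_k^2:=(AH_kr_{k+1},r_{k+1})/(AH_kz_k,z_k)$. By [9, (3.7)], $AH_{k+1}$ is again s.p.d. if

$$0<\gamma_k<\alpha_k(1-s_k^2)\quad\text{or}\quad\gamma_k>\alpha_k .$$

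Such factors are called *admissible*. The two optimally conditioned factors [9, (3.9)] are

$$\gamma_\pm:=\alpha_k(1\pm s_k),$$

and both give $\kappa(AH_{k+1})\le\kappa(AH_k)(1+s_k)/(1-s_k)$. Only in the last step is $s_k=0$. There we also admit $\gamma_k=\alpha_k$, in which case $u_k=0$ and the correction in (2.1) is omitted. (In [9] this value is perturbed by the machine precision instead.)

Step $k$ is called *critical* if the factor 1 is not admissible, that is, if $s_k>0$ and $\alpha_k(1-s_k^2)\le1\le\alpha_k$. We consider four rules:

- (U+), (U−): take $\gamma_+$, respectively $\gamma_-$, in critical steps, and $\gamma_k=1$ otherwise.
- (O+), (O−): take $\gamma_+$, respectively $\gamma_-$, in every step.

Rule (U+) is the one suggested in [9].

We assume that the Krylov space of $AH_0$ and $r_0$ has dimension $n$. Otherwise everything below applies to the restriction to that space, and on its complement $AH_k$ is a multiple of $AH_0$.

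Let $f_0,\dots,f_{n-1}$ be the orthonormal Lanczos vectors of $AH_0$, with $f_0$ parallel to $AH_0r_0$. In this basis $AH_0$ is tridiagonal, and it can be written as $BB^T$ with

$$B=\begin{bmatrix}\sqrt{q_0}&\sqrt{c_0}&&\\&\sqrt{q_1}&\ddots&\\&&\ddots&\sqrt{c_{n-2}}\\&&&\sqrt{q_{n-1}}\end{bmatrix},\qquad q_k,c_k>0 .$$

We put $c_{n-1}:=0$. For $H_0=A^T$, $B$ is the Golub–Kahan bidiagonal form [5] of $A$ with starting vector $A^Tr_0$. The trailing principal submatrix of $BB^T$ with indices $\ge k$ has first diagonal entry $q_k+c_k$, and its inverse has first diagonal entry $1/q_k$. Hence

$$\lambda_{\min}\le q_k\le q_k+c_k\le\lambda_{\max}. \tag{2.2}$$

The whole method reduces to a scalar recursion.

PROPOSITION 2.1. *For any admissible factors, put $\sigma_{-1}:=1$, $\sigma_k:=\sigma_{k-1}/\gamma_k$, and*

$$e_0:=q_0,\qquad e_{k+1}:=q_{k+1}\,\frac{e_k-\sigma_k}{e_k+c_k-\sigma_k}. \tag{2.3}$$

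*Then the method takes $n$ steps, all $e_k$ are positive, and the following holds.*

1. *$z_k=(r_0,f_k)f_k$, and the numbers $\zeta_k:=\|z_k\|^2=\|r_k\|^2-\|r_{k+1}\|^2$ satisfy $\zeta_{k+1}/\zeta_k=\theta_k:=c_k/q_{k+1}$.*
2. *$\alpha_k=\sigma_{k-1}/e_k$ and $s_k^2=c_k/(e_k+c_k)$.*
3. *$AH_kf_i=(\sigma_i/\sigma_{k-1})f_i$ for $0\le i<k\le n$. In particular,*
$$\kappa(AH_n)=\max_{0\le i,j<n}\sigma_i/\sigma_j .$$

*Proof.* We use coordinates with respect to the $f_i$. Since $BB^Tr_0$ is a multiple of $f_0$, so is $B^Tr_0$. This means $\sqrt{c_k}\,(r_0,f_k)+\sqrt{q_{k+1}}\,(r_0,f_{k+1})=0$. So no coordinate of $r_0$ vanishes, and consecutive squared coordinates have the ratios $\theta_k$.

Let $T_k$ be the trailing submatrix of $BB^T$ with indices $\ge k$, with its first diagonal entry replaced by $e_k+c_k$. We show by induction that

$$AH_k=\sigma_{k-1}^{-1}\operatorname{diag}(\sigma_0,\dots,\sigma_{k-1},T_k),\qquad r_k=\sum_{i\ge k}(r_0,f_i)f_i. \tag{2.4}$$

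This is clear for $k=0$. Assume it for $k$. Then $T_k$ is s.p.d. with determinant $e_kq_{k+1}\cdots q_{n-1}$. Hence $e_k>0$, and the first diagonal entry of $T_k^{-1}$ is $1/e_k$.

The components $i>k$ of $T_kr_k$ agree with those of $BB^Tr_0$ and therefore vanish. So $AH_kr_k$ is parallel to $f_k$. As $z_k$ is the orthogonal projection of $r_k$ onto this direction, $z_k=(r_0,f_k)f_k$. From $(AH_k)^{-1}z_k=\alpha_kr_k$ we get $\alpha_k=\sigma_{k-1}/e_k$. Further, $(AH_kr_k,r_{k+1})=0$ gives

$$(AH_kr_{k+1},r_{k+1})=(AH_kz_k,z_k)-(AH_kr_k,r_k)=\frac{\zeta_k(e_k+c_k)}{\sigma_{k-1}}-\frac{\zeta_ke_k}{\sigma_{k-1}},$$

which proves the formula for $s_k$.

With $N:=\gamma_kAH_k-I$, the update (2.1) reads

$$AH_{k+1}-I=N-\frac{Nf_k(Nf_k)^T}{(Nf_k,f_k)} .$$

This is one step of symmetric Gaussian elimination. It annihilates row and column $k$ of $\sigma_kN$, subtracts $c_kq_{k+1}/(e_k+c_k-\sigma_k)$ from the next diagonal entry, and changes nothing else. By (2.3), this gives (2.4) for $k+1$. If the correction is omitted in the last step, then $Nf_k=0$ and the same conclusion holds. □

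The independence of the iterates from the $\gamma_k$, and part 3, are known [9, Section 4]; see also [4]. For constant $\sigma_k$, (2.3) is the differential qd transformation with shift of Fernando and Parlett [3]. Here the shift is changed by the method itself.

By part 2, a step $k\le n-2$ is critical if and only if

$$e_k\le\sigma_{k-1}\le e_k+c_k, \tag{2.5}$$

and the choice $\gamma_k=\gamma_\pm$ gives

$$\sigma_k=\frac{e_k}{1\pm s_k}=(e_k+c_k)(1\mp s_k),\qquad e_{k+1}=q_{k+1}(1\mp s_k). \tag{2.6}$$

While $\sigma_k$ keeps a constant value $\sigma$, the pivots $h_k:=e_k+c_k-\sigma$ satisfy

$$h_{k+1}=q_{k+1}+c_{k+1}-\sigma-c_kq_{k+1}/h_k. \tag{2.7}$$

REMARK 2.2. If $1\notin[\lambda_{\min},\lambda_{\max}]$, then no step is critical under (U±), and $AH_n=I$. This is a classical property of the unscaled update. Indeed, as long as all factors are 1, $T_k-I$ is a Schur complement of the definite matrix $BB^T-I$. Since $e_k$ and $e_k+c_k$ lie between the extreme eigenvalues of $T_k$, (2.5) cannot hold.

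## 3. Propagation of critical steps.

In this section and the next we use rule (U+). Then $\gamma_k\ge1$, so that

$$1\ge\sigma_0\ge\sigma_1\ge\cdots,\qquad\kappa(AH_n)=\gamma_1\gamma_2\cdots\gamma_{n-1}.$$

The first lemma shows that a critical step is followed by another one, at the latest when the following steps together have reduced $\|r\|^2$ by as much as it did.

LEMMA 3.1. *Let step $k$ be critical and $j>k$. Suppose that no step strictly between $k$ and $j$ is critical, and that $c_i\ge\sigma_k$ for $k<i\le j$. Then*

$$\frac{\zeta_j}{\alpha_j}=\zeta_k-\sum_{i=k+1}^{j-1}\zeta_i-E,\qquad 0<E\le2\sigma_k\zeta_k^2\sum_{i=k}^{j-1}\frac1{c_i\zeta_i}. \tag{3.1}$$

*Step $j$ is critical if and only if $\alpha_j\ge1$. In particular it is critical if $\zeta_{k+1}+\dots+\zeta_j\ge\zeta_k$. If it is critical, then*

$$\gamma_j\ge1.7,\qquad(2-\sigma_k/c_j)\,\alpha_j\le\gamma_j\le2\alpha_j. \tag{3.2}$$

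*Proof.* Write $\sigma:=\sigma_k$. For $k<i\le j$ the right inequality in (2.5) holds by assumption. So step $i$ is critical if and only if $e_i\le\sigma$, that is, $\alpha_i\ge1$.

Put $Y_i:=\zeta_ie_i/\sigma$ and $X_i:=Y_i-\zeta_i$. Then $X_k=s_k\zeta_k$ by (2.6), and $X_i>0$ for $k\le i<j$. For these $i$, (2.3) and $\zeta_{i+1}q_{i+1}=\zeta_ic_i$ give

$$Y_{i+1}=\frac{X_i}{1+\sigma X_i/(c_i\zeta_i)} .$$

Hence the $X_i$ decrease, and $0<X_i-Y_{i+1}\le\sigma\zeta_k^2/(c_i\zeta_i)$. Also $0<\zeta_k-X_k\le\sigma\zeta_k/c_k$ by (2.6). Adding these inequalities proves (3.1), because $Y_j=\zeta_j/\alpha_j$.

If step $j$ is critical, then $e_j\le\sigma\le c_j$. So $s_j\ge1/\sqrt2$ and $1-s_j\le1-s_j^2\le\sigma/c_j$, which gives (3.2). □

Since $\|r_{k+1}\|^2=\sum_{i>k}\zeta_i$, an index $j$ with $\zeta_{k+1}+\dots+\zeta_j\ge\zeta_k$ exists exactly when $\|r_{k+1}\|^2\ge\frac12\|r_k\|^2$.

In the opposite direction, we note that (2.3) and (2.6) imply

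$$q_{j+1}\alpha_{j+1}=\begin{cases}e_j+c_j,&\text{if step $j$ is critical,}\\ \sigma_j+c_j/(\alpha_j^{-1}-1),&\text{otherwise.}\end{cases} \tag{3.3}$$

LEMMA 3.2. *If step $k$ is critical and $c_j+2\sigma_k\le q_{j+1}/2$ for $k\le j\le n-2$, then no later step is critical.*

*Proof.* Since $e_k\le2\sigma_k$, (3.3) gives $\alpha_{k+1}\le1/2$. If $\alpha_j\le1/2$ for some $j>k$, then step $j$ is not critical and $\alpha_{j+1}\le(\sigma_k+c_j)/q_{j+1}\le1/2$. □

We now define the growth rate. Let $S_p(\theta):=\theta+\theta^2+\dots+\theta^p$, and let $\xi_p$ be the positive root of $S_p=1$. Thus $\xi_1=1$, $\xi_2=0.618\ldots$, $\xi_3=0.543\ldots$. Since $S_p(1/2)=1-2^{-p}$ and $S_p'\ge1$, we have

$$0<\xi_p-1/2\le2^{-p}. \tag{3.4}$$

For $1/2<\theta<1$, let $p=p(\theta)\ge2$ be the index with $\xi_p\le\theta<\xi_{p-1}$, and put

$$R(\theta):=\left(\frac{2\theta^p}{1-S_{p-1}(\theta)}\right)^{1/p}. \tag{3.5}$$

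On $[\xi_p,\xi_{p-1})$ the function $R$ increases from $2^{1/p}$ to infinity, and

$$0<\log R(\theta)\le\log\frac2{\xi_{p-1}-\theta}. \tag{3.6}$$

By (3.4) and (3.6), $\log R$ is integrable on $(1/2,1)$.

THEOREM 3.3. *Let $0<c<q$ satisfy $(\sqrt q-\sqrt c)^2<1\le c$, and put $\theta:=c/q$. Let $A$ be the upper bidiagonal $n\times n$-matrix with diagonal entries $\sqrt q$ and superdiagonal entries $\sqrt c$. Let $H_0=A^T$, and let $A^Tr_0$ be the first unit vector. Then rule (U+) has the following properties.*

1. *If $\theta<1/2$, then $\kappa(AH_n)$ is constant for large $n$.*
2. *If $\theta>1/2$, then $\lim_{n\to\infty}\kappa(AH_n)^{1/n}=R(\theta)>1$.*

*Proof.* Here $B=A$ and $\zeta_{k+i}=\theta^i\zeta_k$. The factors $\gamma_0,\dots,\gamma_{n-2}$ are the beginning of an infinite sequence that does not depend on $n$, and $\gamma_{n-1}=1$. Since $c\ge1$, Lemma 3.1 applies after every critical step.

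1\) If there were infinitely many critical steps, then $\sigma_k\to0$ by (3.2). This contradicts Lemma 3.2.

2\) Suppose first that no step is critical. By (2.7), the positive numbers $e_k+c-1$ are then the pivots of the tridiagonal Toeplitz matrices with diagonal $q+c-1$ and off-diagonal $\sqrt{qc}$. So these matrices are s.p.d. in every dimension. But their smallest eigenvalues tend to $(\sqrt q-\sqrt c)^2-1<0$, a contradiction.

Hence there is a critical step. By Lemma 3.1, each critical step is followed by another within $p=p(\theta)$ steps, and $\sigma_k\to0$. Therefore $E/\zeta_k\to0$ in (3.1). As $S_{p-1}(\theta)<1$, consecutive critical steps eventually have distance exactly $p$. By (3.1) and (3.2), their factors tend to $2\theta^p/(1-S_{p-1}(\theta))=R(\theta)^p$. □

The matrices of the theorem satisfy $\kappa(A)\le(1+\sqrt\theta)/(1-\sqrt\theta)$, with equality in the limit $n\to\infty$. At $\theta=1/2$ this bound equals $3+2\sqrt2$. Every $\theta\in(1/2,1)$ is allowed if we take $c=1$, and $R$ is unbounded to the left of every $\xi_p$. So any bound on $\kappa(A)$ larger than $3+2\sqrt2$ permits exponential growth with an arbitrarily large base.

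EXAMPLE 3.4. Take diagonal entries $2.5$ and superdiagonal entries $2$. Then $\kappa(A)<9$, $\theta=0.64$, $p=2$ and $R(\theta)=1.508\ldots$. The first critical steps are $4,6,8$, with factors of about $2.19$, $4.61$, $2.63$. The factors of the critical steps tend to $2.275\ldots$.

## 4. The algorithm for Gaussian matrices.

Let $A$ have independent normal entries with mean 0 and variance $\tau$, where $m/n\to d\ge1$ and $n\tau\to v>0$ as $n\to\infty$. The limiting spectrum of $A^TA$ is the interval with endpoints $v(\sqrt d\pm1)^2$. In view of Remark 2.2, we suppose that

$$v(\sqrt d-1)^2<1<v(\sqrt d+1)^2. \tag{4.1}$$

This holds for every $d$ under the usual normalization $\tau=1/m$.

We take $H_0=A^T$ and $x_0=0$. As in [1], we prescribe the right-hand side of the normal equations: $A^Tb$ is a fixed nonzero vector. By the bidiagonal model of Silverstein [13] and of Dumitriu and Edelman [2] (see also [1, (2.5)]), the numbers $q_k,c_k$ are then independent, with

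$$q_k\sim\tau\chi^2_{m-k},\qquad c_k\sim\tau\chi^2_{n-k-1}.$$

THEOREM 4.1. *Under these assumptions, rule (U+) has the following properties as $n\to\infty$.*

1. *If $d>2$, then $\kappa(AH_n)\le n^3$ with probability tending to 1.*
2. *If $1<d<2$, then in probability*
$$\frac{\log\kappa(AH_n)}n\to\Lambda(d):=(d-1)\int_{1/2}^{1/d}\frac{\log R(\theta)}{(1-\theta)^2}\,d\theta,\qquad0<\Lambda(d)<\infty .$$
3. *If $m=n$, then in probability*
$$\frac{\log\kappa(AH_n)}{n\log n}\to\frac16 .$$

*Proof.* Constants may depend on $d$ and $v$, and $n$ is taken large.

1\) *A likely event.* With probability tending to 1, we have for all $k$

$$|q_k-\tau(m-k)|\le n^{-1/3},\qquad|c_k-\tau(n-k)|\le n^{-1/3}, \tag{4.2}$$

$$q_k\ge n^{-6},\qquad|\alpha_k^{-1}-1|\ge n^{-2}. \tag{4.3}$$

Here (4.2) follows from the usual tail bounds for $\chi^2$ variables. The first inequality in (4.3) fails with probability $O(n^{-5/2})$ for each $k$. For the second, note that $\alpha_k^{-1}=e_k/\sigma_{k-1}$ is $q_k$ times a positive function of the $q_i,c_i$ with $i<k$. Since $\log q_k$ has a density bounded by $O(\sqrt n)$, the inequality fails with probability $O(n^{-3/2})$ for each $k$.

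From now on we work on this event. In critical steps $e_j\le1$. So (3.3) and $\alpha_0=1/q_0$ yield

$$1\le\gamma_k\le Cn^2/q_k\le n^9. \tag{4.4}$$

2\) *The case $d>2$.* By (4.2) there is a constant $\delta\in(0,1)$ with $c_j+2\delta\le q_{j+1}/2$ for all $j$. By Lemma 3.2, a critical step with $\sigma_k\le\delta$ is the last critical step. Since the $q_k$ are bounded away from zero,

$$\kappa(AH_n)\le1/\sigma_{n-1}\le\delta^{-1}\max_k\gamma_k=O(n^2).$$

This proves part 1.

3\) *Onset of the critical steps for $1\le d<2$.* We show that there is a first index $k_0$ with $\sigma_{k_0}\le n^{-3}$, and that $k_0=o(n)$, uniformly on our event.

Put $q(t):=v(d-t)$, $c(t):=v(1-t)$ and $\mathcal I:=[\min(1,v/3),1]$. By (4.1) and $(\sqrt d-1)^2<1/3$, every sufficiently small $\delta>0$ satisfies

$$\big(\sqrt{q(t)}-\sqrt{c(t)}\big)^2<\sigma<\big(\sqrt{q(t)}+\sqrt{c(t)}\big)^2\qquad\text{for }\sigma\in\mathcal I,\ 0\le t\le\delta .$$

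Fix $0<t_1<t_2<\delta$. We claim that for large $n$, if $\sigma_{\lfloor t_1n\rfloor}\in\mathcal I$, then some step between $t_1n$ and $t_2n$ is critical.

Otherwise there is a sequence of counterexamples with $n\to\infty$, along which $\sigma_{\lfloor t_1n\rfloor}$ tends to some $\sigma\in\mathcal I$. Define $\varphi(t)\in(0,\pi)$ by

$$q(t)+c(t)-\sigma=2\sqrt{q(t)c(t)}\,\cos\varphi(t).$$

The continuous function $\varphi$ is not constant on $(t_1,t_2)$. If it were, squaring and comparing the coefficients of $t^2$ would give $\cos^2\varphi=1$. So we can choose $t\in(t_1,t_2)$ with $\varphi(t)/\pi$ irrational.

By (2.5), the pivots of noncritical steps satisfy $h_k\notin[0,c_k]$. Pass to a subsequence on which $h_{\lfloor tn\rfloor}$ converges in $R\cup\{\infty\}$. By (2.7) and (4.2), the forward orbit of the limit under the map

$$h\mapsto q(t)+c(t)-\sigma-q(t)c(t)/h$$

avoids the interval $(0,c(t))$. But the substitution $h=\sqrt{q(t)c(t)}\,\sin(\psi+\varphi(t))/\sin\psi$ turns this map into the rotation $\psi\mapsto\psi+\varphi(t)$ modulo $\pi$, whose orbits are dense. This contradiction proves the claim.

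A critical step $k\le\delta n$ has $\gamma_k\ge1+(c_k/(1+c_k))^{1/2}$, which is bounded away from 1. Applying the claim to a fixed, sufficiently large number of consecutive intervals, we find a critical step $k\le\delta n$ with $\sigma_k\le v/3$.

For small $\delta$ there is a constant $\theta'\in(1/2,1)$ such that $c_i\ge v/3$ and $\theta_i\ge\theta'$ for $i\le2\delta n$. By Lemma 3.1, critical steps now recur up to the index $2\delta n$, at distances at most $p(\theta')$ and with factors at least $1.7$. Hence $k_0\le\delta n+O(\log n)$. As $\delta$ is arbitrary, $k_0=o(n)$.

Step $k_0$ is critical, and $\sigma_{k_0}\ge n^{-12}$ by (4.4). Therefore

$$\log\kappa(AH_n)=\sum_{j>k_0}\log\gamma_j+O(\log n). \tag{4.5}$$

4\) *The case $1<d<2$.* The numbers $\vartheta_k:=(n-k)/(m-k)$ decrease in steps of exact order $1/n$, and $\theta_k=\vartheta_k+O(n^{-1/3})$. Put

$$\eta:=(\log n)^{-2},\qquad L:=\lceil\log_2(2/\eta)\rceil .$$

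By (3.4), $\xi_L\le1/2+\eta/2$. So by Lemma 3.1, every critical step $k\ge k_0$ with $\vartheta_k\ge1/2+\eta$ is followed by another one within $L$ steps. By Lemma 3.2, a critical step $k\ge k_0$ with $\vartheta_k\le1/2-\eta$ is the last one.

Call an index $k\ge k_0$ *regular* if $\vartheta_k\ge1/2+\eta$ and $|\vartheta_k-\xi_p|\ge\eta$ for all $p$. There are $O(nL\eta)$ indices $k\ge k_0$ with $\vartheta_k>1/2-\eta$ that are not regular. By (4.4), the critical steps whose preceding critical step has such an index contribute $O(nL\eta\log n)=o(n)$ to (4.5).

Now let $k$ be regular and critical, and put $p:=p(\vartheta_k)\le L$. Then

$$S_{p-1}(\vartheta_k)\le1-\eta,\qquad S_p(\vartheta_k)\ge1+\eta,\qquad\frac{\zeta_{k+i}}{\zeta_k}=\vartheta_k^i\big(1+O(Ln^{-1/3})\big)\quad(i\le L).$$

Moreover $E/\zeta_k=O(2^Ln^{-3})$ in (3.1). All these errors are $o(\eta)$. By Lemma 3.1, the next critical step is therefore $k+p$, and uniformly in $k$

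$$\log\gamma_{k+p}=p\log R(\vartheta_k)+o(1).$$

The regular indices form at most $L$ runs of consecutive integers, one for each value of $p$. On each run, $\log R(\vartheta_k)$ is monotone and lies in $[0,\log(2/\eta)]$ by (3.6). The critical steps in a run form an arithmetic progression with difference $p$, which begins within $L$ steps of the start of the run. Hence

$$\log\kappa(AH_n)=\sum_{k\text{ regular}}\log R(\vartheta_k)+o(n).$$

By monotonicity, the sum over each run differs from the corresponding integral over $k$ by $O(\log(2/\eta))$. The substitution $\theta=(n-k)/(m-k)$ has $|dk|=(m-n)(1-\theta)^{-2}|d\theta|$. The resulting domain of integration is $(1/2,\vartheta_{k_0})$ with a set of measure $O(L\eta)$ removed, and $\vartheta_{k_0}\to1/d$. Since $\log R$ is positive and integrable, part 2 follows.

5\) *The case $m=n$.* Fix $\varepsilon\in(0,1)$ and put $N:=\lfloor(1-\varepsilon)n\rfloor$. Each $\theta_k$ is a quotient of two independent $\chi^2_{n-k-1}$ variables, so $\theta_k<1$ with probability exactly $1/2$. For $k\le N$, the variables $\sqrt n(1-\theta_k)$ have uniformly bounded second moments, and their densities are uniformly bounded on $[-1,1]$. Thus we may assume in addition that $|1-\theta_k|\ge n^{-2}$ for all $k\le N$, and we have

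$$\mathbb E\sum_{k\le N}\Big|\log\big(\sqrt n\,|1-\theta_k|\big)\Big|=O(n). \tag{4.6}$$

Let step $k$ be critical, $k_0\le k\le N$. Then $\theta_k$ and $\theta_{k+1}$ are $1+o(1)$, and $E/\zeta_k=O(n^{-3})$ in (3.1) for $j\le k+2$. Lemma 3.1 leaves two cases.

- If $\theta_k>1$, then step $k+1$ is critical and $\gamma_{k+1}\le3$.
- If $\theta_k<1$, then step $k+1$ is not critical, step $k+2$ is critical, and $\gamma_{k+2}=(2+o(1))/(1-\theta_k)$.

Let $I_k$ and $J_k$ be the indicators of $\alpha_k\ge1$ and of $\theta_k<1$, and put $Z:=\sum_{k\le N}I_kJ_k$. For $k_0\le k\le N$, $I_k$ indicates the critical steps, and the two cases show that $I_{k+1}=1-I_kJ_k$. Hence

$$\sum_{k\le N}I_k=N-Z+o(n).$$

On the other hand, $I_k$ is a function of $q_0,\dots,q_k,c_0,\dots,c_{k-1}$, whereas $J_k$ depends only on $c_k$ and $q_{k+1}$. On the whole probability space, the terms $I_k(J_k-1/2)$ are therefore bounded martingale differences. So $Z=\frac12\sum_{k\le N}I_k+o(n)$ in probability. Together the two relations give $Z=N/3+o(n)$.

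By (4.6), it follows that in probability

$$\sum_{k_0<j\le N}\log\gamma_j=\frac Z2\log n+o(n\log n)=\Big(\frac{1-\varepsilon}6+o(1)\Big)n\log n .$$

By (4.4), the remaining terms of (4.5) add between 0 and $9(\varepsilon n+1)\log n$. Letting $\varepsilon\to0$ proves part 3. □

If $b$ itself is prescribed instead of $A^Tb$, the first few steps converge faster and might end the chain of critical steps. For $d$ below the golden ratio they cannot.

COROLLARY 4.2. *Suppose instead that $b\in R^m$ is a fixed nonzero vector, the other assumptions being unchanged. Then part 1 of Theorem 4.1 remains true, and part 2 remains true for $1<d<(1+\sqrt5)/2$.*

*Proof.* Bidiagonalize $A$ starting from $b$. This gives a lower bidiagonal $(n+1)\times n$-matrix $\tilde B$ with $\tilde B^T\tilde B=B^TB$. Its squared diagonal entries $a_k\sim\tau\chi^2_{n-k}$ and squared subdiagonal entries $a_k'\sim\tau\chi^2_{m-k-1}$ are independent. Comparing entries gives

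$$q_k=a_k'+w_k,\qquad c_k=a_{k+1}a_k'/q_k,\qquad w_0=a_0,\quad w_{k+1}=a_{k+1}w_k/q_k .$$

The variable $a_k'$ has density $O(\sqrt n)$ and is independent of $w_k$ and of the $q_i,c_i$ with $i<k$. So (4.3) and (4.4) follow as before. Since $q_k\ge a_k'$ and $c_k\le a_{k+1}$, step 2) of the proof is unchanged.

On the event where the $a_k,a_k'$ are close to their means, $w_k$ decays geometrically. Hence (4.2) holds for $k\ge(\log n)^2$. For smaller $k$ we have, uniformly,

$$q_k=v\,\frac{d^{k+2}-1}{d^{k+1}-1}+o(1),\qquad c_k=\frac{v^2d}{q_k}+o(1)>\frac v3,$$

$$\theta_k=\bar\theta_k+o(1),\qquad\bar\theta_k:=d\,\frac{d^{k+1}-1}{d^{k+3}-1}.$$

As in step 3), there is a critical step $k\le\delta n$ with $\sigma_k\le v/3$. It has $k\ge1$, since a critical step 0 would give $\sigma_0\ge q_0/2>v/3$.

The $\bar\theta_k$ increase to $1/d$, and a telescoping sum gives

$$\sum_{j\ge1}\bar\theta_1\cdots\bar\theta_j=\sum_{j\ge1}\frac{d^j(d^2-1)(d^3-1)}{(d^{j+2}-1)(d^{j+3}-1)}=\frac{d+1}{d^2}>1 .$$

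So for small $\delta$ there is a fixed $p$ with $\zeta_{i+1}+\dots+\zeta_{i+p}\ge\zeta_i$ for $1\le i\le2\delta n$. Lemma 3.1 now completes step 3). In step 4) we count the indices below $(\log n)^2$ as not regular, which changes the result by $O((\log n)^3)$. □

## 5. Comparison with other scaling rules.

We return to arbitrary $A$, $b$, $x_0$ and $H_0$ as in Section 2. Replacing $\gamma_+$ by $\gamma_-$ removes the growth.

THEOREM 5.1.

1. *Under rule (U−), $AH_n=I$ if $1\notin[\lambda_{\min},\lambda_{\max}]$. Otherwise*
$$\kappa(AH_n)\le5\lambda_{\max}\le5\,\kappa(AH_0).$$
2. *Under rule (O−), $\kappa(AH_n)\le(1+\sqrt2)\,\kappa(AH_0)$.*

*Proof.* Write $\lambda:=\lambda_{\max}$. By (2.6), a step with $\gamma_k=\gamma_-$ gives

$$\sigma_k=e_k+c_k+\sqrt{c_k(e_k+c_k)},\qquad q_{k+1}\le e_{k+1}\le2q_{k+1}. \tag{5.1}$$

1\) By Remark 2.2 we may assume $\lambda_{\min}\le1\le\lambda$. All factors are at most 1, so $1\le\sigma_0\le\sigma_1\le\cdots$.

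We show that a critical step $k$ with $\sigma_k\ge2\lambda$ is the last one. Suppose that $k<j\le n-2$, $\sigma_{j-1}=\sigma_k$ and $e_j\le2q_j$; by (5.1) this is true for $j=k+1$. Then (2.2) gives $\sigma_k-e_j-c_j\ge c_j>0$. So step $j$ is not critical, and

$$e_{j+1}=q_{j+1}\Big(1+\frac{c_j}{\sigma_k-e_j-c_j}\Big)\le2q_{j+1}.$$

The assertion follows by induction.

Consequently every critical step has $e_k\le\sigma_{k-1}<2\lambda$. By (5.1) and $c_k\le\lambda$, it gives $\sigma_k\le(3+\sqrt3)\lambda<5\lambda$. Now apply Proposition 2.1, part 3.

2\) Here $q_k\le e_k\le2q_k$ for all $k$, so $\sigma_k\ge\lambda_{\min}$. Write $c_k=\lambda(1-x)$ with $0\le x\le1$. Then $e_k+c_k\le\lambda(1+x)$ by (2.2), and

$$\sigma_k\le\lambda\big(1+x+\sqrt{1-x^2}\big)\le(1+\sqrt2)\lambda .\qquad\Box$$

For rule (O+), the worst case can be determined up to a factor that does not depend on $n$.

THEOREM 5.2. *Let $K>1$ and $\rho:=(\sqrt K-1)/(\sqrt K+1)$. Let $\kappa_n^*(K)$ be the supremum of $\kappa(AH_n)$ under rule (O+), taken over all problems as in Section 2 with $n$ unknowns and $\kappa(AH_0)\le K$. Then*

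$$\frac12\sum_{i=0}^{n-1}(2\rho^2)^i\le\kappa_n^*(K)\le12K^2\sum_{i=0}^{n-1}(2\rho^2)^i .$$

*Thus $\kappa_n^*(K)$ is bounded for $K<17+12\sqrt2$, grows linearly for $K=17+12\sqrt2$, and grows exponentially for larger $K$.*

*Proof.* From (2.6) and $c_k/e_k=s_k^2/(1-s_k^2)$ we obtain

$$\frac1{e_{k+1}}=\frac{2\theta_k}{e_k}+\frac{1+2s_k}{1+s_k}\cdot\frac1{q_{k+1}} .$$

The fraction $(1+2s_k)/(1+s_k)$ lies in $[1,3/2]$. Therefore

$$F_k\le\frac1{e_k}\le\frac32F_k,\qquad F_k:=\sum_{j=0}^k\frac{2^{k-j}\zeta_k}{q_j\zeta_j}. \tag{5.2}$$

Also $e_k/2\le\sigma_k\le e_k\le\lambda_{\max}$.

For the lower bound, take the matrix and the starting data of Theorem 3.3, now with $q=1$ and $c=\rho^2$. Then $\kappa(AH_0)\le K$, $\sigma_0\ge1/2$, and $1/\sigma_{n-1}\ge F_{n-1}=\sum_{i<n}(2\rho^2)^i$.

For the upper bound, fix $j\le k$, and let $T$ be the trailing principal submatrix of $BB^T$ with indices $\ge j$. Its spectrum lies in $[\lambda_{\min},\lambda_{\max}]$, and $Tr_j$ is parallel to $f_j$. Hence

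$$\zeta_j=\frac{(Tr_j,r_j)^2}{\|Tr_j\|^2}\ge\frac{\|r_j\|^2}K .$$

If $P$ is a polynomial of degree at most $k-j$ with $P(0)=1$, then $P(T)r_j-r_j$ lies in the span of $f_j,\dots,f_{k-1}$. So $\zeta_k\le\|P(T)r_j\|^2$. The usual choice of a shifted Chebyshev polynomial gives

$$\zeta_k\le4\rho^{2(k-j)}\|r_j\|^2\le4K\rho^{2(k-j)}\zeta_j .$$

By (5.2) and (2.2), $1/\sigma_k\le12K\lambda_{\min}^{-1}\sum_{i\le k}(2\rho^2)^i$, which proves the upper bound.

Finally, $2\rho^2=1$ is equivalent to $\sqrt K=3+2\sqrt2$. □

REMARK 5.3. For the problems of Theorem 3.3 with $\theta>1/2$, (5.2) shows that rule (O+) has the growth rate $2\theta$. Since $1-S_{p-1}(\theta)<2^{1-p}$, we have $R(\theta)>2\theta$. On these problems, preferring the factor 1 makes the growth strictly faster than scaling by $\gamma_+$ in every step.

## 6. Implementational issues and further discussion.

The scaling factors do not affect the iterates for the first right-hand side. They matter when $H_n$ is reused. A large condition number need not slow down a cg-type method, but the geometrically spaced eigenvalues produced by (U+) do.

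PROPOSITION 6.1. *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that under rule (U+), $N$ of the factors $\gamma_1,\dots,\gamma_{n-1}$ are at least $1.7$. Then there is an initial residual $r_0'\ne0$ for which the method, started with $H_n$ and using any admissible factors, has $\|r_N'\|\ge\varepsilon_0\|r_0'\|$.*

*Proof.* By Proposition 2.1, $AH_n$ has eigenvalues $\mu_0<\dots<\mu_N$ with $\mu_{i+1}\ge1.7\mu_i$. The values at 0 of the Lagrange polynomials for these nodes are $\ell_i=\prod_{j\ne i}(1-\mu_i/\mu_j)^{-1}$. They satisfy

$$|\ell_i|\le\prod_{j=1}^i(1.7^j-1)^{-1}\prod_{j=1}^\infty(1-1.7^{-j})^{-1}.$$

So $\sum_i|\ell_i|\le C$ with an absolute constant $C$.

Let $r_0'$ have the components $|\ell_i|^{1/2}$ along corresponding unit eigenvectors, and no others. By [9, Theorem 4.6], $r_N'=P(AH_n)r_0'$ for a polynomial $P$ of degree at most $N$ with $P(0)=1$. Hence

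$$1=\sum_i\ell_iP(\mu_i)\le\|r_0'\|\,\|r_N'\|,$$

and $\|r_N'\|/\|r_0'\|\ge\|r_0'\|^{-2}\ge1/C$. □

In Theorem 3.3, part 2, and with probability tending to 1 in Theorem 4.1, part 2, the proofs show that $N$ is at least proportional to $n$. A suitable second right-hand side then needs a number of steps proportional to $n$ to reach the fixed accuracy $\varepsilon_0$. A fresh start from $A^T$ would need only a bounded number of steps, because $\kappa(A)$ stays bounded. The growth is also present in runs that are stopped early, since $\kappa(AH_k)\ge\gamma_1\cdots\gamma_{k-1}$ by Proposition 2.1.

There are two inexpensive remedies. If a bound for $\lambda_{\max}$ is available, one can scale $H_0$ so that $\lambda_{\max}<1$ and use Remark 2.2. The convection-diffusion problem of [9, Example 5.2] is covered by the same remark. There the symmetric part of $A$ exceeds $I$, so $\lambda_{\min}>1$ and the run started from $A^T$ has no critical step. Without any spectral information, one can replace $\gamma_+$ by $\gamma_-$ in step 4 of the algorithm of [9]. Theorem 5.1 then limits the loss to a factor 5, although it does not promise an improvement over $H_0$.

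For rule (U+), we have not treated the borderline cases $\theta=1/2$ and $d=2$, nor fixed $b$ outside the ranges of Corollary 4.2. The influence of rounding errors also remains open.
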